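# Sharp Worst-Case Gain Limits for Gaussian-Smoothed Guidance Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth guidance vector field (GVF) of Gonçalves, Wu, Rezende and Yao averages a normal and a tangent term over the target curve, using Gaussian weights of width $r$. We determine its worst-case peak steady-state error over closed $C^2$ curves of reach at least one, for small $r$, constant gains and first-order dynamics. All bounds and thresholds hold up to factors that depend only on the dimension. Let $\Lambda$ be the ratio of the tangent gain to the normal gain. In the plane, the error is of order $r^2$ for every $\Lambda\gtrsim r^3$. In dimension three or more, it is of order $r^2+\Lambda r^3$ for $r^3\lesssim\Lambda\lesssim r^{-3}$. Neither range can be enlarged: beyond them, an open set of trajectories can miss an arbitrarily large part of the curve forever. The failure at high gain is caused by a small figure-eight corrugation, which converts motion along the curve into motion away from it.

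## I. Introduction

A GVF steers a robot along a curve by adding a normal term, which attracts it to the curve, and a tangent term, which moves it forward. In the closest-point construction of [2], these terms are orthogonal. The tangent gain $H$ therefore has no effect on the distance to the curve, and it can be tuned independently of the normal gain $G$.

That field is discontinuous on the medial axis. Gonçalves, Wu, Rezende and Yao [1] remove the discontinuity by replacing the closest point with a Gaussian average of width $r$. For a fixed curve and fixed gains, they prove that if $r$ is small enough, almost every trajectory ends up moving inside a tube that shrinks to the curve with $r$.

Averaging destroys the orthogonality of the two terms, so the gains now matter. Measure lengths in units of the reach of the curve and put $\Lambda=H/G$. For a fixed curve, the estimates in Lemmas 1, 7 and 8 of [1] give a tube of radius $O\big((1+\Lambda)r\sqrt{\log(1/r)}\big)$. Up to logarithms, they apply when $r\ll\Lambda\ll r^{-1}$. This leaves open whether the dependence on $\Lambda$ belongs to the field or only to the proof.

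We show that the answer depends on the dimension. In the plane, no upper limit on $\Lambda$ is needed. In space, the worst-case limit is of order $r^{-3}$. Above it, the robot can be carried onto another part of the curve, even though the reach is arbitrarily large compared with $r$.

The normal term is the score of a Gaussian-smoothed measure, and its bias has been studied in statistics. Genovese et al. [4] bound the displacement of a density ridge by the square of the noise level, up to logarithms. Brosse and Dalalyan [5] expand the score near the support, including curvature corrections. A bias of order $r^2$ is thus expected, but these works do not involve the averaged tangent field. Chen, Guo and Zhao [6] observe local attractors near corners in a related learned GVF. We know of no earlier sharp gain limits for the field of [1].

Our proofs borrow several tools. Entry into a neighborhood of the curve is Lemma 6 of [1], which uses Rantzer's density method [3]. The planar argument uses the blurred indicator function familiar from threshold dynamics [7]. The spatial example combines second-order averaging [8] with a shooting argument of Ważewski type [9].

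The **contributions** are the following.

- **Practical:** for small $r$, we identify the range of gain ratios that is safe for all curves of a given reach, and the worst-case error in that range. Neither involves the length of the curve.
- **Theoretical:** we construct a Lyapunov function that the averaged tangent field almost conserves, and curves showing that its defect has the best possible order.

### A. Basic Definitions

A *curve* is an oriented simple closed $C^2$ curve $\mathcal C\subset\mathbb R^n$, with unit tangent $T$. We write $d(p)$ for the distance from $p$ to $\mathcal C$. The *reach* is the largest $\tau$ such that every $p$ with $d(p)<\tau$ has a unique closest point $p^*$.

For $z\in\mathbb R^2$ we put $z^\perp=(-z_2,z_1)$. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $n$ and may change between occurrences.

## II. Methodology

### A. The Vector Field and Its Error

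For a function $\phi$ on $\mathcal C$, let

$$Z(p)=\int_{\mathcal C}e^{-|\xi-p|^2/2r^2}|d\xi|,\qquad \mathbb E[\phi]=\frac1{Z(p)}\int_{\mathcal C}\phi(\xi)\,e^{-|\xi-p|^2/2r^2}|d\xi|.$$

The field of [1] is $Gm+Hu$, where $m=\mathbb E[\xi-p]$ and $u=\mathbb E[T]$. For curves of reach at least $\tau$, we take $\tau$ as the unit of length and $1/G$ as the unit of time. The dynamics become

$$\dot p=\Psi(p)=m(p)+\Lambda u(p),\qquad \Lambda=\frac H{G\tau}>0.\tag{1}$$

Since $\Psi(p)+p$ is bounded, each initial condition $p_0$ has a nonempty compact forward limit set $\mathcal L(p_0)$.

**Definition 1.** The *steady-state error* of a curve is the least number that bounds the Hausdorff distance between $\mathcal L(p_0)$ and $\mathcal C$ for almost every $p_0$. Its supremum over all curves in $\mathbb R^n$ of reach at least one is denoted by $\mathcal E_n(r,\Lambda)$. ∎

A small error thus means that the robot eventually stays near the curve and keeps visiting all of it.

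### B. The Sharp Bounds

**Proposition 1.** *For each $n\ge2$ there are constants $0<c<1<C$ such that the following hold for $0<r\le c$.*

1. *If $n=2$ and $\Lambda\ge Cr^3$, then*
$$cr^2\le\mathcal E_2(r,\Lambda)\le Cr^2.$$
2. *If $n\ge3$ and $Cr^3\le\Lambda\le cr^{-3}$, then*
$$c(r^2+\Lambda r^3)\le\mathcal E_n(r,\Lambda)\le C(r^2+\Lambda r^3).$$
3. *If $n\ge3$ and $\Lambda\ge Cr^{-3}$, then $\mathcal E_n(r,\Lambda)=\infty$.*
4. *If $\Lambda\le cr^3$, then $\mathcal E_n(r,\Lambda)=\infty$.*

*In the first two cases, the closest point of almost every trajectory eventually advances with speed at least $\Lambda/3$. All lower bounds are realized by $C^\infty$ curves and nonempty open sets of initial conditions.*

*Proof.* The proof occupies the Appendix. ∎

The proposition concerns the integral field, not its sampled implementation, and it measures the peak error, not the time average. Its lower bounds are worst-case statements: the curves may depend on $r$ and $\Lambda$, and their length is unrestricted. They are therefore consistent with [1], where the curve and the gains are fixed before $r$ is chosen.

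## III. Examples and Consequences

### A. The Mechanism

The following description is made rigorous in Lemmas 5–8. Corrugate a straight segment with the figure-eight profile $(\sin2s,\sin s)$, at wavelength of order $r$ and amplitude of order $r^2$. Its curvature stays bounded. After averaging and rescaling, the tangent term moves the transverse coordinates according to

$$\dot z_1=1-z_2^2,\qquad \dot z_2=z_1z_2.$$

This flow preserves the Gaussian density, so a density argument does not detect it. Yet it carries points outward along the line $z_2=0$. In the original units the outward speed is of order $\Lambda r^3$, while the normal term pulls back with speed $d$. Balancing the two gives the second term of the error.

The line $z_2=0$ is unstable, and a slow twist of the corrugation is used to keep the robot near it. In the plane the mechanism is absent, because the tangent term has an exact first integral.

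### B. Choosing the Gains

We return to physical units and assume $r\le c\tau$.

***Practical Observation 1:*** *In space, a guarantee based only on the reach requires $H/G$ to lie between constant multiples of $r^3/\tau^2$ and $\tau^4/r^3$. In that range the worst-case error is of order*

$$\frac{r^2}{\tau}+\frac HG\Big(\frac r\tau\Big)^3.$$

*The first term dominates until $H/G$ is of order $\tau^2/r$.*

***Practical Observation 2:*** *A planar target curve needs no upper limit on $H/G$, even if the robot moves in space.*

Indeed, if $\mathcal C\subset\mathbb R^k\times\{0\}$, the normalized weights do not depend on the remaining coordinates, and those coordinates decay as $e^{-t}$. For the same reason, an example in $\mathbb R^k$ is an example in every higher dimension.

## IV. Conclusion

For small $r$, the error bound of [1] improves to $r^2$ in the plane and to $r^2+\Lambda r^3$ in higher dimensions, within the gain ranges of Proposition 1. Over curves of reach at least one, only the constants in these bounds and ranges can be improved.

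Two questions remain:

- How do the limits change when the length, or the derivative of the curvature, is also bounded?
- How many samples does the discretized field need in order to inherit them?

## V. Appendix

### A. Upper Bounds

We use two facts about the reach.

- A $C^2$ submanifold that is closed as a set has reach at least $\tau$ if and only if each of its points $\xi$ lies within $|\xi-\xi_0|^2/(2\tau)$ of the affine tangent space at every other point $\xi_0$ [10, Thm. 4.18]. In particular, its curvature is then at most $1/\tau$.
- If the reach is at least one, two points at distance $\rho<2$ have intrinsic distance at most $2\arcsin(\rho/2)\le2\rho$ [11, Thm. 1].

In this subsection the reach is at least one and $r$ is small. Put $X=\xi-p$, and let a prime denote the arc-length derivative. For $\phi$ independent of $p$, differentiation under the integral and integration by parts give

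$$\partial_v\mathbb E[\phi]=r^{-2}\operatorname{Cov}(\phi,v\cdot\xi),\qquad \mathbb E[\phi\,T\cdot X]=r^2\,\mathbb E[\phi'].\tag{2}$$

In particular, $\mathbb E[T\cdot X]=0$.

**Lemma 1** ([1, Lemma 6]). *For every $\Lambda$, almost every trajectory meets $\{d<\sqrt{2n}\,r\}$.*

*Proof.* We recall the argument. By (2), $\operatorname{div}(Z\Psi)=Z(r^{-2}\mathbb E|X|^2-n)$, which is at least $nZ$ outside this set. The flow therefore multiplies the $Z$-weighted measure of the points that never enter by at least $e^{nt}$. Since $Z$ is integrable, that measure is zero. ∎

Now fix $p$ with $d=d(p)\le1/2$. Write $p=p^*+y$, $T_0=T(p^*)$, $\rho=|\xi-p^*|$ and

$$\delta=d+r^2.$$

We say that a function of $\xi$ is $O_*(a)$ if it is bounded by $Ca(1+\rho/r)^k$ for a fixed $k$.

**Lemma 2.** *The expectation of an $O_*(a)$ function is $O(a)$, and*

$$\log\frac Z{\sqrt{2\pi}\,r}=-\frac{d^2}{2r^2}+O(\delta),\tag{3}$$

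$$m=-y+O(r^2),\quad T_0\cdot m=O(r\delta),\quad u=T_0+O(r),\quad T_0\cdot u=1+O(r^2).\tag{4}$$

*Moreover, if $\phi$ is $C^1$ and $\phi=O_*(a)$, then*

$$\operatorname{Cov}(\phi,u\cdot\xi)=r^2\,\mathbb E[\phi']+O(ar\delta).\tag{5}$$

*Proof.* The component of $\xi-p^*$ normal to $T_0$ has norm at most $\rho^2/2$. Hence

$$|X|^2=d^2+\rho^2(1+\vartheta d),\qquad|\vartheta|\le1.$$

Measure arc length $s$ from $p^*$. For $|s|\le1$ we have $|s|-|s|^3/6\le\rho\le|s|$. Off this arc, $\rho\ge1/2$ by the second fact. That fact also bounds by $4$ the length of $\mathcal C$ in any ball of radius $1/2$, so its length in a ball of radius $R\ge1$ is $O(R^n)$.

After the factor $e^{-d^2/2r^2}$ is removed, the points off the arc thus contribute $O(e^{-c/r^2})$ to each moment integral. On the arc, the weight lies between $e^{-s^2/r^2}$ and $e^{-s^2/8r^2}$. It differs from $e^{-s^2/2r^2}$ by at most $C(d+s^2)s^2r^{-2}e^{-s^2/8r^2}$. This proves the first assertion and (3).

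Next, $|T-T_0|\le2\rho$ and $T_0\cdot(T-T_0)=-|T-T_0|^2/2$. So $T-T_0$ has normal part $O_*(r)$ and tangential part $O_*(r^2)$. The vector $X$ has normal part $-y+O_*(r^2)$ and tangential part $O_*(r)$. Therefore $(T-T_0)\cdot X=O_*(r\delta)$. Taking expectations and using $\mathbb E[T\cdot X]=0$ gives (4).

By (4), also $(u-T_0)\cdot X=O_*(r\delta)$. Thus $u\cdot X=T\cdot X+O_*(r\delta)$, and (5) follows from (2). ∎

**Lemma 3.** *Let $\mu=r^2+\Lambda r^3$ be sufficiently small. Every trajectory that meets $\{d\le1/8\}$ satisfies $\limsup d\le C\mu$.*

*Proof.* On $\{d\le1/2\}$ put $\hat u=u/|u|$, $P=I-\hat u\hat u^\top$ and $\tilde\xi=\xi-\mathbb E\xi$. Define

$$V=V_0-Q,\qquad V_0=-r^2\log\frac{Z|u|}{\sqrt{2\pi}\,r},\qquad Q=\tfrac12\mathbb E|P\tilde\xi|^2.$$

The preceding estimates give $\tilde\xi=O_*(r)$, $P\tilde\xi=O_*(r^2)$, $\hat u\cdot T=1+O_*(r^2)$ and $|u|=1+O(r^2)$. By (3),

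$$V=d^2/2+O(r^2\delta).\tag{6}$$

*Derivative of $V_0$.* Differentiating the integral $Zu$ gives

$$\nabla V_0=-\frac{\mathbb E[(\hat u\cdot T)X]}{|u|}=-m-\frac{\operatorname{Cov}(\hat u\cdot T,\xi)}{|u|}=-m+O(r^3).$$

Since $\mathbb E[T\cdot X]=0$ and $\mathbb E[PT]=0$, we also have the exact identity

$$u\cdot\nabla V_0=-\mathbb E[(\hat u\cdot T)(\hat u\cdot X)]=\mathbb E[T\cdot PX]=\mathbb E[T\cdot P\tilde\xi].\tag{7}$$

*Derivative of $Q$.* Let $\Sigma=\mathbb E[\tilde\xi\tilde\xi^\top]$, so that $Q=\frac12\operatorname{tr}(P\Sigma)$. As $\partial_v\hat u\perp\hat u$,

$$\partial_vQ=\frac1{2r^2}\operatorname{Cov}(|P\tilde\xi|^2,v\cdot\xi)-\partial_v\hat u\cdot P\Sigma\hat u.$$

By (2), $\partial_v\hat u=O(|v|)$. By (5) with $\phi=P\tilde\xi$,

$$P\Sigma u=r^2Pu+O(r^3\delta)=O(r^3\delta).$$

Hence $\nabla Q=O(r^3)$. Applying (5) to $\phi=|P\tilde\xi|^2=O_*(r^4)$ gives

$$u\cdot\nabla Q=\mathbb E[T\cdot P\tilde\xi]+O(r^3\delta).\tag{8}$$

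*Conclusion.* The leading terms of (7) and (8) cancel in $V$. Using (4),

$$\dot V\le-|m|^2+C(1+\Lambda)r^3\delta\le-d^2/2+C\mu^2.$$

By (6), $d^2/4-C\mu^2\le V\le d^2+C\mu^2$. Thus $\dot V\le-V/2+C\mu^2$. Starting from $d\le1/8$, this gives $d^2\le1/16+C\mu^2<1/4$, so the trajectory never leaves the region where these estimates hold. Finally, $\limsup V\le C\mu^2$. ∎

**Lemma 4.** *Let $n=2$. For every $\Lambda$, every trajectory that meets $\{d\le2r\}$ satisfies $\limsup d\le Cr^2$.*

*Proof.* Reflecting if necessary, assume that $T^\perp$ points into the domain $\Omega$ bounded by $\mathcal C$. Set

$$U(p)=\frac1{\sqrt{2\pi}\,r}\left(\int_\Omega e^{-|q-p|^2/2r^2}dq-\pi r^2\right).$$

The divergence theorem gives $\nabla U=Zu^\perp/(\sqrt{2\pi}\,r)$. In particular, $u\cdot\nabla U=0$.

At each point of $\mathcal C$, one of the two open tangent unit discs lies inside $\Omega$ and the other lies outside. Each carries a fraction $1/2-O(r)$ of the Gaussian centered at that point. Hence $U=O(r^2)$ on $\mathcal C$.

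For $p=p^*+\sigma T_0^\perp$ with $|\sigma|\le3r$, (3) and (4) now give

$$U=\int_0^\sigma e^{-t^2/2r^2}dt+O(r^2),\qquad \dot U=\frac Z{\sqrt{2\pi}\,r}\big(-\sigma+O(r^2)\big).$$

So in this band $\frac d{dt}|U|\le-c|U|$ whenever $|U|\ge Cr^2$. For small $r$, the values of $|U|$ on $\{d=3r\}$ exceed both $Cr^2$ and its values on $\{d\le2r\}$. The trajectory therefore stays in the band, and the claim follows. ∎

### B. Lower Bounds

In this subsection the unit of length is $r$. The Gaussian has width one, the tangent gain is $\lambda=\Lambda/r$, and the reach must be at least $1/r$. We first use unbounded paths, for which the same integrals define the field.

Consider the graph $s\mapsto(s,\epsilon g(s))$ in $\mathbb R^3$. Here $g$ is smooth, is supported in $[-1,\ell+1]$, and satisfies $|g|,|g'|,|g''|\le K$. The absolute constant $K\ge1$ is chosen to cover the profiles (13) below. By the first fact above, the reach is at least $1/r$ if $\epsilon\le r/K$.

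Write $p=(x,y)$ with $y\in\mathbb R^2$, and put $\eta=\epsilon y$ and $j=(1+\epsilon^2|g'|^2)^{1/2}$. Let $\langle\cdot\rangle$ be the normalized average in $s$ with weight

$$\exp\big(-(s-x)^2/2+\eta\cdot g(s)-\epsilon^2|g(s)|^2/2\big).$$

Suppose that $\epsilon$ is small, $\lambda\ge\epsilon^{-2}$ and $|\eta|\le1$. Then $\dot x\ge\lambda/2$, and trajectories satisfy

$$\frac{d\eta}{dx}=\frac{\lambda\epsilon^2\langle g'\rangle+\langle(\epsilon^2g-\eta)j\rangle}{\lambda+\langle(s-x)j\rangle}=\epsilon^2\langle g'\rangle+O\Big(\frac{|\eta|+\epsilon^2}\lambda\Big).\tag{9}$$

By the decay of the Gaussian away from the support of $g$, the exact expression also gives

$$\frac{d\eta}{dx}=-\frac\eta\lambda+h(x,\eta),\qquad|h|+|D_\eta h|\le C\epsilon^2e^{-\operatorname{dist}(x,[0,\ell])}.\tag{10}$$

Let $y$ be a solution, and let $\tilde y$ solve the same equation with an extra term $\Delta(x)$ in $d\tilde y/dx$. For $M>0$ and $x\ge-M$, while both remain in $|\eta|\le1$, Gronwall's inequality gives

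$$|y-\tilde y|(x)\le e^{C\epsilon^2(1+\max(x,0))}\Big(e^{-(x+M)/\lambda}|y-\tilde y|(-M)+\int_{-M}^x|\Delta|\Big).\tag{11}$$

Let $S$ denote convolution with the standard Gaussian density, and let a bar denote the mean over a period in $x$. Define

$$f(s)=(\sin2s,\sin s),\qquad F(x,\eta)=\frac{S(f'e^{\eta\cdot f})(x)}{S(e^{\eta\cdot f})(x)},\qquad A(\eta)=\overline{F(\cdot,\eta)}.$$

Let $W(x,\eta)$ be the mean-zero periodic primitive of $F-A$ in $x$, and put

$$F_1=-\tfrac12\big(S(f'|f|^2)-Sf'\,S(|f|^2)\big),\qquad B(x)=F_1(x)-D_\eta W(x,0)F(x,0).$$

**Lemma 5.** *There is a smooth function $\alpha$ with $A(\eta)=\alpha(\eta)\,\eta_2\,\eta^\perp$. Moreover, $\alpha(0)=\beta$ and $\bar B=(\beta,0)$, where*

$$\beta=\tfrac14(1-e^{-1})^3(1+e^{-1})>0.$$

*Proof.* Since $\eta\cdot F=\partial_x\log S(e^{\eta\cdot f})$, we have $\eta\cdot A=0$. The shift $s\mapsto s+\pi$ fixes $f_1$ and reverses $f_2$, so $A_2$ is odd in $\eta_2$. Write $A_2=\eta_2\tilde\alpha$. Then $\eta_1A_1=-\eta_2^2\tilde\alpha$, so $\tilde\alpha$ vanishes on $\eta_1=0$ and equals $\eta_1\alpha$ for a smooth $\alpha$. This gives the form of $A$. In particular, $A(0)=0$ and $DA(0)=0$.

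At $\eta=0$ we have $F=Sf'$, $W=Sf$ and $D_\eta F=S(f'f^\top)-Sf'(Sf)^\top$. Integrating by parts, $\bar B$ is the mean of $F_1+(D_\eta F)W$, which equals

$$-\tfrac12S(f'|f|^2)+\tfrac12Sf'\,S(|f|^2)+S(f'f^\top)Sf-Sf'\,|Sf|^2.$$

Differentiating the quotient $F$ twice shows that this expression is $-\frac12(\partial_{\eta_1}^2+\partial_{\eta_2}^2)F(x,0)$. Taking the mean and using the form of $A$ gives $\bar B=(\alpha(0),0)$.

The operator $S$ multiplies frequency $k$ by $e^{-k^2/2}$. The first components of the four displayed terms therefore have means $1/4$, $-e^{-4}/4$, $-e^{-1}/2$ and $e^{-3}/2$. Their sum is $\beta$. ∎

**Lemma 6.** *The following holds for every sufficiently small absolute constant $\nu>0$. Suppose that*

$$\nu^{-2}\epsilon^{-2}\le\lambda\le\epsilon^{-4},\qquad Y=\nu\lambda\epsilon^3,\qquad\ell=Y/(\beta\epsilon^3).\tag{12}$$

*For every $M\ge1$ there is a profile $g$ as above for which the solution with $y(-M)=0$ satisfies $y_1(\ell)\ge Y/2$, and $|y(x)|\le3Y/2$ for all $x\ge-M$.*

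*Proof.* In this proof the implied constants do not depend on $\nu$. From (12) we get $\epsilon\le\nu\min(1,Y)$ and $\epsilon Y\le\nu$. We work as long as $|y|\le2Y$. Then $|\eta|\le2\nu$, and the error term in (9) is $O(\nu\epsilon^4)$.

*The family of profiles.* Let $R_\psi$ be the rotation by the angle $\psi$. Let $\chi$ be a smooth cutoff that equals one on $[0,\ell]$, is supported in $[-1,\ell+1]$, and has $C^2$ norm bounded independently of $\ell$. For $|\omega|\le1/4$, set

$$g(s)=\chi(s)R_{\theta(s-\ell)}f(s),\qquad\theta=\beta\epsilon^3\omega.\tag{13}$$

By (10), $\eta=O(\epsilon^2)$ on $[-M,0]$.

*Averaging.* On $[0,\ell]$ put $\hat\eta=R_{-\theta(x-\ell)}\eta$. Without the cutoff, the vectors $g(s)$ and $g'(s)$, rotated in the same way, differ from $f(s)$ and $f'(s)$ by $O(\epsilon^3(1+|s-x|))$. Expanding the factor $e^{-\epsilon^2|g|^2/2}$ in (9), we obtain

$$\hat\eta'=-\theta\hat\eta^\perp+\epsilon^2\big(F(x,\hat\eta)+k(x)\big)+\epsilon^4F_1(x)+O(\nu\epsilon^4).$$

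Here $k$ is the change in the rotated $\langle g'\rangle$ caused by the cutoff, evaluated along the solution. It satisfies $|k(x)|\le C(e^{-x}+e^{x-\ell})$.

Let $W_1$ be the mean-zero periodic primitive of $B-\bar B$. Define

$$\zeta=\hat\eta-\epsilon^2W(x,\hat\eta)-\epsilon^4W_1(x)-\epsilon^2\int_0^x(I-\epsilon^2D_\eta W)\,k,$$

where the integrand is evaluated along the solution. Then $\zeta=\hat\eta+O(\epsilon^2)$, and differentiation gives

$$\zeta'=-\theta\hat\eta^\perp+\epsilon^2A(\hat\eta)+\epsilon^4\bar B+O(\nu\epsilon^4).$$

Since $DA=O(\nu)$ in the region considered, we may replace $\hat\eta$ by $\zeta$ on the right.

Put $z=\zeta/\epsilon$ and $t=\beta\epsilon^3x\in[0,Y]$. By Lemma 5,

$$\frac{dz}{dt}=(1,0)+(\gamma z_2-\omega)z^\perp+E,\tag{14}$$

where $\gamma=\alpha(\zeta)/\beta=1+O(\nu)$ and $E=O(\nu)$. Take $\nu$ so small that

$$|\gamma-1|,\ |E|\le10^{-3},\qquad|z(0)|,\ |z-\hat\eta/\epsilon|\le10^{-3}\min(1,Y).$$

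Equation (14) gives $|z(t)|\le|z(0)|+1.001\,t$. So $|y|\le1.1\,Y$ on $[0,\ell]$, which justifies the working assumption for every $\omega$. For $x\ge\ell$, (10) gives $|y|\le1.1\,Y+C\epsilon\le3Y/2$.

*Choosing the twist.* The function $z$ is continuous in $(t,\omega)$. Until it first reaches $|z_2|=1/2$, we have $0.6\le dz_1/dt\le1.1$. It follows that $|z_2|\le0.42\,t^2+0.003<1/8$ for $t\le1/2$, and that $z_1\ge0.29$ for $t\ge1/2$.

By (14), a first arrival at $z_2=\pm1/2$ is therefore transversal. The parameters for which it occurs before time $Y$ form two disjoint relatively open subsets of $[-1/4,1/4]$, one for each sign.

For $\omega=1/4$ and $t\ge1/2$, we have $dz_2/dt<0$ at $z_2=1/8$, so the first arrival cannot be at $+1/2$. Likewise, for $\omega=-1/4$ it cannot be at $-1/2$. Neither set is the whole interval, so by connectedness they do not cover it.

For an $\omega$ in neither set, $z_1(Y)\ge0.599\,Y$. Since $\hat\eta(\ell)=\eta(\ell)$, we obtain $y_1(\ell)\ge Y/2$. ∎

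From now on $\nu$ is fixed, with $K\nu\le1/12$. Put

$$\mathcal H_M=\{x\le-M,\ |y|\le1\},\qquad\mathcal D_M=\{x=-M,\ |y|\le1\}.$$

By (10), if $M$ is large, every trajectory from $\mathcal H_M$ passes through $\mathcal D_M$. How large $M$ must be does not depend on $g$.

An *open path* is a smooth embedded line $\Gamma$ of reach at least $1/r$ that, outside a bounded set, consists of two rays. The incoming ray lies on the negative $x$-axis. The outgoing ray either lies on the positive $x$-axis or points in the $y_1$ direction within the plane $y_2=0$.

To close $\Gamma$, choose a point $O$ common to the lines of the two rays. Cut the rays at distance $L$ from $O$. Join them smoothly, without crossings, by a fixed planar arc dilated by $L$ about $O$. Call the result $\mathcal C_L$.

For large $L$, the reach of $\mathcal C_L$ is at least $1/r$. Indeed, the criterion of [10] only constrains pairs of points closer than $2/r$, and such a pair lies on $\Gamma$ or on a short arc of curvature $O(1/L)$. As $L\to\infty$, the function $Z$ and the field of $\mathcal C_L$ converge to those of $\Gamma$ in $C^1$ on compact sets.

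**Lemma 7.** *Let $\lambda,D\ge1$. Suppose that every trajectory of an open path $\Gamma$ starting in $\mathcal H_M$ tends to infinity, eventually within distance $D$ of the outgoing ray. Suppose also that each of them meets an open set $\mathcal V$ and avoids a compact set $\mathcal K$. Then, for all large $L$, the field of $\mathcal C_L$ has a nonempty open set of trajectories that visit $\mathcal V$ at arbitrarily late times and never meet $\mathcal K$.*

*Proof.* Take $M'>M$ large, with $\mathcal K$ inside the ball of radius $M'/2$ about the origin. Consider the points outside this ball with $d\le2D$. Around each of them, $\mathcal C_L$ is arbitrarily $C^1$-close to a line on an arbitrarily large ball, provided that $M'$ and then $L$ are large. The rest of the curve contributes negligibly, by the length bound used in Lemma 2.

We may thus assume that at these points the field is within $1/10$ of $(p^*-p)+\lambda T(p^*)$. There $\dot d\le-d+1/10$, and $p^*$ advances with speed comparable to $\lambda$.

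By compactness and continuous dependence, for large $L$ every trajectory from $\mathcal D_{M'}$ meets $\mathcal V$ and reaches this region far along the outgoing ray, without meeting $\mathcal K$. It then follows the closing arc for a time that tends to infinity with $L$, so it returns to the interior of $\mathcal D_{M'}$. The argument repeats on each lap. Since the disc is transversal to the field, the trajectories through its interior fill an open set. ∎

**Lemma 8.** *If $r\le c$ and $\Lambda r^3\ge C$, then $\mathcal E_3(r,\Lambda)=\infty$.*

*Proof.* Take $\epsilon=\lambda^{-1/4}=r(\Lambda r^3)^{-1/4}$. Then $\epsilon\le r/K$ and (12) holds, with

$$Y=\nu/\epsilon\ge1000/r,\qquad\lambda=(Y/\nu)^4,\qquad\epsilon^2\ell=O(Y^2).$$

In particular, $Y$ is large. Choose $M$ large and take the graph given by Lemma 6.

*The path.* Use the coordinates $a=\ell+Y^2-x$ and $b=y_1$, and fix $N\ge20$. Let $\Gamma$ follow the graph and then the polygon in the plane $y_2=0$ whose vertices, in the coordinates $(ra,rb)$, are

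$$(5,0),\quad(5,-N),\quad(-N,-N),\quad(-N,5),\quad(0,5).$$

It then leaves along the ray $a=0$, $b\to\infty$. Round each corner within distance $3/r$ of its vertex, using a smooth convex arc of curvature at most $r$. Nonadjacent sides are more than $5/r$ apart, so $\Gamma$ is an open path. The detour lies in the quadrant

$$\mathcal Q=\{a,b\le Y/100,\ y_2=0\}.$$

We show that the trajectories from $\mathcal H_M$ skip it.

*Approaching the corner.* Suppose that $a\ge9Y$ and $|y|\le2Y$. The graph is within $3Y$ of $p$, and $\Gamma$ differs from it only at distances of at least $a-Y/100$. As $\lambda$ is polynomial in $Y$, the resulting change in $dy/dx$ satisfies $|\Delta|\le e^{-a^2/4}$. In particular, for large $M$ the trajectories from $\mathcal H_M$ still pass through $\mathcal D_M$.

Up to $x=\ell$ we have $\int|\Delta|\le e^{-Y^4/5}$, while the amplification factor in (11) is $e^{O(Y^2)}$. For large $M$, these trajectories thus stay within distance $2$ of the solution of Lemma 6. Between $x=\ell$ and $a=9Y$, (10) shows that $y$ changes by $O(1/Y)$. They therefore reach $a=9Y$ with $b\ge0.4\,Y$ and $|y|\le1.6\,Y$.

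*Cutting the corner.* Consider the region

$$Y/4\le\min(a,b)\le2Y,\qquad\max(a,b)\le20Y,\qquad|y_2|\le2Y.$$

The path differs from the union of the $a$-axis and the $b$-axis only in $\mathcal Q$ and in $\{a\ge Y^2-1\}$. The squared distance from $p$ to those sets exceeds its squared distance to the axes by at least $Y^2/20$. Up to an error $O(e^{-cY^2})$, the field is therefore that of the two axes. Hence

$$\dot a=-\lambda w+O(Y),\qquad\dot b=\lambda(1-w)+O(Y),\qquad\dot y_2=O(Y),$$

where $w=e^{-b^2/2}/(e^{-a^2/2}+e^{-b^2/2})$. For $q=b-a$, this gives

$$\dot q=\lambda+O(Y),\qquad\Big|\frac d{dt}\min(a,b)\Big|\le\lambda e^{-Y|q|/4}+O(Y)\quad(q\ne0).$$

While $q$ increases from its initial value to $10Y$, both $\min(a,b)$ and $y_2$ change by $O(1/Y)$. The trajectory thus stays in the region. It arrives within $1.7\,Y$ of the outgoing ray, with $b\ge10Y$.

*Leaving.* Within $2Y$ of that ray and for $b\ge9Y$, the field differs from that of the $b$-axis by at most $e^{-b^2/4}$. So the trajectory follows the ray to infinity.

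At all times $\max(a,b)>0$. On the other hand, $\Gamma$ contains a point with $a,b\le-(N-3)/r$. Apply Lemma 7 with $\mathcal V=\mathbb R^3$ and with $\mathcal K$ the closed ball of radius $(N-3)/r$ about that point. In the original units, the error of $\mathcal C_L$ is at least $N-3$, and $N$ is arbitrary. ∎

**Lemma 9.** *If $r\le c$ and $\Lambda\le cr^3$, then $\mathcal E_2(r,\Lambda)=\infty$.*

*Proof.* Fix a nonzero, smooth, compactly supported scalar function $g$ with $|g''|\le1$. Take the planar graph of $\epsilon g$ with $\epsilon=r$. Expanding the integral $Z$ shows that, in $C^1$ on compact sets,

$$\Theta_\epsilon(x,z):=\frac2{\epsilon^2}\log\frac{Z(x,\epsilon z)}{\sqrt{2\pi}}\ \longrightarrow\ \Theta(x,z):=\varphi(x)-(z-Sg(x))^2$$

as $\epsilon\to0$, where $\varphi=S(g'^2)-S(g^2)+(Sg)^2$.

The Gaussian Poincaré inequality says that $\varphi\ge0$, with equality only for affine $g$. So $\varphi>0$. Also, $\varphi$ tends to zero at infinity. By Sard's theorem, $\Theta$ has a regular value $\kappa\in(0,\max\varphi)$. Choose a compact rectangle whose interior contains $\{\Theta\ge\kappa\}$.

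For small $\epsilon$, the part of this rectangle where $\Theta_\epsilon\ge\kappa$ has nonempty interior and avoids the sides. On its boundary $|\nabla\Theta_\epsilon|\ge c_0$, for a fixed $c_0>0$. Hence $|m|=|\nabla\log Z|\ge c_0\epsilon^2/2$ there. The same holds for $\mathcal C_L$ with $L$ large, after halving $c_0$. Since $|u|\le1$,

$$\frac d{dt}\log Z\ge|m|(|m|-\lambda).$$

This is positive on the boundary when $\lambda=\Lambda/r\le cr^2$. The set is therefore positively invariant. It stays bounded as $L\to\infty$, while the diameter of $\mathcal C_L$ diverges. ∎

### C. Proof of Proposition 1

We return to the units of (1). As noted in Section III-B, examples extend to higher dimensions.

**First statement.** By Lemmas 1 and 4, almost every trajectory has $\limsup d\le Cr^2$. By (4),

$$T_0\cdot\Psi=\Lambda(1+O(r^2))+O(r\delta).\tag{15}$$

For $\Lambda\ge Cr^3$, this is eventually at least $\Lambda/2$. The closest point then advances with speed $T_0\cdot\Psi/(1-y\cdot T'(p^*))\ge\Lambda/3$. Every point of $\mathcal C$ is thus the closest point at arbitrarily late times, which gives the Hausdorff bound.

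For the lower bound, take the unit circle. By symmetry $u$ has no radial component, so the polar radius satisfies $\dot\varrho=\mathbb E[\cos\psi]-\varrho$, where the angle $\psi$ has weight $e^{\varrho\cos\psi/r^2}$. Eventually $\varrho\le2$. The expectation increases with $\varrho$, and by Laplace's method it equals $1-r^2/4+O(r^4)$ at $\varrho=2$. Hence $\limsup\varrho\le1-r^2/5$ for every $\Lambda$.

**Second statement.** By Lemmas 1 and 3, almost every trajectory has $\limsup d\le C(r^2+\Lambda r^3)$. The last term of (15) is then $O(r^3+\Lambda r^4)$, and the upper bound follows as before.

If $\Lambda r\le K^2/\nu^2$, then $\Lambda r^3=O(r^2)$ and the circle gives the lower bound. Otherwise, (12) holds with $\epsilon=r/K$. Choose $M$ large and take the graph given by Lemma 6. By (11), every trajectory from $\mathcal H_M$ meets

$$\mathcal V=\{|x-\ell|<1,\ Y/3<|y|<2Y\},$$

written in units of $r$. By (10), it then goes to infinity within a bounded distance of the axis. The set $\mathcal V$ is bounded, and its distance from the graph is at least $Y/3-K\epsilon\ge Y/4$. By Lemma 7, for large $L$ the error of $\mathcal C_L$ is at least

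$$\frac{rY}4=\frac{\nu}{4K^3}\,\Lambda r^3.$$

Together with the circle, this proves the lower bound.

**Third statement.** This follows from Lemma 8.

**Fourth statement.** This follows from Lemma 9. ∎
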